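# Limits to the symmetrization of network spectra by clustering heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham, Peron and Metz observed that fluctuations in the number of triangles per node make the spectral density of Newman–Miller networks more symmetric. They attributed this to the decay of the global clustering coefficient $C$. We determine how far the effect can go. Let $\mathcal A$ be the Wasserstein distance between the limiting spectral density and its mirror image. We consider unit weights and any joint distribution of single edges and triangles with finite mean degree and mean triangle number $\langle t\rangle>0$. We prove that $\mathcal A\ge\frac89\langle t\rangle C$, and construct ensembles with $C\to0$ that come within a factor $5/4$ of this bound. A small $C$ does not imply symmetry: we also prove $\mathcal A\ge C_{\rm loc}^3/(36\langle t\rangle^2)$, where $C_{\rm loc}$ is the mean local clustering coefficient, and the exponent 3 is optimal. At bounded mean degree, $\mathcal A\to0$ if and only if the fraction of nodes lying in a triangle tends to zero. Finally, opposite quantiles of the spectral density sum to at most 2 in absolute value, whatever the degrees, and this constant is attained.

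## I. Introduction

The adjacency spectrum of a tree is symmetric about the origin, and so is the limiting spectral density of a locally tree-like network. A lack of symmetry is therefore one of the most visible spectral signatures of short loops.

The usual setting for studying it is the model of Newman [2] and Miller [3], in which every node has a prescribed number of single edges and triangles. Spectra have been computed for regular Husimi graphs [4], for networks with large degrees [5], and for individual sparse networks [6]. Pham, Peron and Metz [1] derived distributional equations for an arbitrary degree distribution and solved them numerically for negative binomial degrees. They found that, at a fixed number of triangles, the asymmetry fades as the triangle-degree variance grows. They explained this by the accompanying decay of the global clustering coefficient $C$.

This leaves open how quickly the asymmetry can disappear, and whether a small $C$ forces it to. The moments do not settle either question. The third moment equals $2\langle t\rangle$ however large the fluctuations are. Truncating it, and controlling the remainder by the fourth moment, gives a lower bound of order only $C^2$ at fixed means, and nothing at infinite variance. For finite graphs, Ning and Zeng [7] determined the sign of $\sum_i\lambda_i|\lambda_i|$ when there is a single cycle. Braga, Moraes and Santos [8] controlled the sums of opposite eigenvalues of nearly bipartite graphs by perturbation inequalities. Here the number of triangles is proportional to the number of nodes and the degrees are unbounded.

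We answer both questions for unit weights and every degree distribution with finite mean and $\langle t\rangle>0$. The asymmetry $\mathcal A$ obeys

$$
\max\left\{\frac89\langle t\rangle C,\ \frac{C_{\rm loc}^3}{36\langle t\rangle^2}\right\}\le\mathcal A\le\min\{2,\,4\phi\},\tag{1}
$$

where $C_{\rm loc}$ is the mean local clustering coefficient [9] and $\phi$ is the fraction of nodes that lie in a triangle. Explicit ensembles attain each lower bound up to a constant factor. At bounded mean degree, it follows that heterogeneity can symmetrize the spectrum only by leaving almost all nodes without triangles. The negative binomial family of [1] does exactly this, and its asymmetry decays at the fastest possible rate up to a logarithm.

Section II defines the model and the asymmetry. Section III derives Eq. (1), and Section IV gives the examples and consequences. Section V discusses what remains open. Appendix A proves two preliminary lemmas, and Appendix B computes the asymmetry of Husimi graphs of large degree.

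## II. The network model and its spectral asymmetry

Each of $N$ nodes independently receives $s$ stubs and $t$ triangle corners with probability $p_{st}$. Stubs are joined in pairs and corners in triples, uniformly at random. The degree of a node is $k=s+2t$, and every edge has weight one. We assume throughout that

$$
c=\langle s\rangle+2\langle t\rangle<\infty,\qquad\langle t\rangle>0 .
$$

The numbers $s$ and $t$ may be correlated and may have infinite variance. We measure clustering by

$$
C=\frac{2\langle t\rangle}{\langle k(k-1)\rangle},\qquad
C_{\rm loc}=\left\langle\frac{2t}{k(k-1)}\right\rangle,\qquad
\phi=\sum_{s\ge0,\,t\ge1}p_{st}.\tag{2}
$$

Nodes with $t=0$ contribute zero to $C_{\rm loc}$, and a ratio with infinite denominator is zero.

A *marked graph* is a finite simple graph with a family of edge-disjoint marked triangles. Its *motifs* are these triangles and the remaining single edges. When nodes are deleted, the triangles that survive stay marked. We call a marked graph a *cactus* if its only cycles are marked triangles.

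We use the standard local description of configuration models [2, 3, 14]. For each fixed radius, the empirical distribution of neighbourhoods converges in probability to that of a branching cactus. In this cactus, nodes reached through single edges and through triangles have independent degrees, with laws $sp_{st}/\langle s\rangle$ and $tp_{st}/\langle t\rangle$ respectively. The empirical eigenvalue distribution then converges in probability to a deterministic measure $\rho$, the spectral density (see Appendix A).

Only $o(N)$ nodes meet a self-loop or a multiple edge, and deleting them does not affect $\rho$. Passing to a subsequence, we fix deterministic marked graphs $G_N$ along which these limits, and the laws of large numbers for the degrees, hold.

For a probability measure $\nu$ with quantile function $\lambda_\nu(u)$, define

$$
\mathcal A(\nu)=\int_0^1|\lambda_\nu(u)+\lambda_\nu(1-u)|\,du
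=\int_{\mathbb R}\big|\nu(x,\infty)-\nu(-\infty,-x)\big|\,dx.\tag{3}
$$

These are the two usual expressions for the Wasserstein-1 distance between $\nu$ and its reflection. For the uniform measure on $\lambda_1\ge\dots\ge\lambda_N$, they equal $N^{-1}\sum_i|\lambda_i+\lambda_{N+1-i}|$. We write $\mathcal A=\mathcal A(\rho)$.

Call $\nu$ *paired* if $|\lambda_\nu(u)+\lambda_\nu(1-u)|\le2$ for almost every $u$. Weak convergence implies convergence of quantiles almost everywhere. By bounded convergence,

$$
\nu_n\text{ paired and }\nu_n\to\nu\quad\Longrightarrow\quad\nu\text{ paired and }\mathcal A(\nu_n)\to\mathcal A(\nu).\tag{4}
$$

## III. The asymmetry of the spectral density

### A. Mapping the problem onto the roots of a polynomial

For a marked graph $G$ with $N$ nodes and a parameter $y\in[-1,1]$, let

$$
Q_G(\boldsymbol x;y)=\sum_F(-1)^{e(F)}(-2y)^{t(F)}\prod_{v\notin F}x_v .\tag{5}
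$$

The sum runs over node-disjoint collections $F$ of $e(F)$ edges and $t(F)$ marked triangles. Any edge of $G$ may be used, and the product is over the uncovered nodes. For a cactus with adjacency matrix $\boldsymbol A$, expanding the determinant gives $Q_G(z\boldsymbol 1;1)=\det(z\boldsymbol I-\boldsymbol A)$ [15].

In general, $Q_G(z\boldsymbol 1;1)$ is the additive characteristic polynomial of Mohanty and O'Donnell [10], with the motifs as atoms. Weighting cycles by a parameter goes back to Gutman and Polansky [11]. Directly from Eq. (5),

$$
Q_G=x_vQ_{G-v}-\sum_{j\sim v}Q_{G-v-j}-2y\sum_{T\ni v}Q_{G-T},\tag{6}
$$

$$
\partial_yQ_G=-2\sum_TQ_{G-T},\qquad Q_G(-\boldsymbol x;-y)=(-1)^NQ_G(\boldsymbol x;y).\tag{7}
$$

Here $T$ runs over marked triangles, and $G-T$ is $G$ with the three nodes of $T$ deleted. Let $\lambda_1(y)\ge\dots\ge\lambda_N(y)$ be the roots of $Q_G(z\boldsymbol 1;y)$, which are real by the next lemma. They sum to zero, and replacing $y$ by $-y$ reflects them. We write $\lambda_i=\lambda_i(1)$, and $\nu_G$ for the empirical distribution of the $\lambda_i$.

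The following two lemmas adapt known facts [10, 12, 13]. They are proved in Appendix A.

**Lemma 1.** *Let $y\in[-1,1]$.*

*(a) $Q_G(\boldsymbol x;y)\ne0$ when every $x_v$ has positive imaginary part.*

*(b) For real $\boldsymbol x$, the roots of $z\mapsto Q_G(\boldsymbol x+z\boldsymbol 1;y)$ are real and are interlaced by those for $G-v$. The function $g_{G,v}(z)=Q_{G-v}(z\boldsymbol 1;y)/Q_G(z\boldsymbol 1;y)$ equals $\mathbb E\,(z-X)^{-1}$ for a real random variable $X$.*

*(c) If all degrees are at most $D$, then $|\lambda_i(y)|\le2D+1$ and $|X|\le2D+1$. The moment $\mathbb EX^m$ depends only on $y$ and on the marked ball of radius $m$ around $v$.*

**Lemma 2.** *The measures $\nu_{G_N}$ converge weakly to $\rho$.*

We can therefore work with finite polynomials, and deform $\nu_G$ into its reflection by moving $y$ from $1$ to $-1$.

### B. Pairing opposite eigenvalues

A finite cactus is the union of a forest and a matching, so Weyl's inequality shows that its spectrum is paired. This argument does not apply to the random network. For $\langle t\rangle>3/2$, a matching has too few edges even to meet every triangle. We use instead an induction in which one node is exempt from a shift.

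For real $\boldsymbol x$, let $n_G(\boldsymbol x;y)$ count the positive roots of $z\mapsto Q_G(\boldsymbol x+z\boldsymbol 1;y)$. When $Q_G\neq0$, its sign is $(-1)^{n_G}$. Interlacing therefore gives

$$
n_G=n_{G-v}+\mathbf 1\big[Q_G/Q_{G-v}<0\big]\qquad\text{if }Q_GQ_{G-v}\ne0.\tag{8}
$$

Let $U$ be the set of nodes in marked triangles. Call $(\boldsymbol x,\boldsymbol x')$ *admissible for $(G,o)$* if $x'_v\ge x_v$ for all $v$, and $x'_v\ge x_v+2$ for all $v\in U\setminus\{o\}$.

**Lemma 3.** *If $y=\pm1$ and $(\boldsymbol x,\boldsymbol x')$ is admissible for $(G,o)$, then $n_G(\boldsymbol x';-y)\le n_G(\boldsymbol x;y)$.*

*Proof.* A prime denotes evaluation at $(\boldsymbol x';-y)$, and unprimed quantities are evaluated at $(\boldsymbol x;y)$. We use induction on the number of nodes, the empty graph being trivial.

Admissibility is preserved when one constant is added to all coordinates of both vectors. The claim is thus equivalent to saying that the $i$th primed root never exceeds the $i$th unprimed root. By continuity of roots, we may assume that the polynomials of all induced subgraphs are nonzero at both points.

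Put $H=G-o$. By induction $n'_H\le n_H$, and if this is strict then Eq. (8) finishes the proof. Suppose $n'_H=n_H$. Equation (6) gives $Q_G/Q_H=x_o-\sum_B\sigma_B$, summed over the motifs $B$ containing $o$, where

$$
\sigma_{\{o,j\}}=\frac{Q_{H-j}}{Q_H},\qquad
\sigma_{\{o,j,l\}}=\frac{Q_{H-j}+Q_{H-l}+2yQ_{H-j-l}}{Q_H}.
$$

By Eq. (8), it suffices to show that $\sigma'_B\le\sigma_B$ for each $B$.

Fix $B$, let $K=G-B$, and put $\delta=n_K-n'_K$. By induction $\delta\ge0$. Write $\operatorname{ind}$ for the number of negative eigenvalues of a Hermitian matrix. We shall construct invertible Hermitian matrices $M,M'$ of size 1 or 2 such that

$$
\sigma_B=\boldsymbol 1^TM^{-1}\boldsymbol 1,\qquad n_H=n_K+\operatorname{ind}M,\tag{9}
$$

the same identities hold with primes, and

$$
\operatorname{ind}(M'-M)\le\delta.\tag{10}
$$

This is enough. Equation (9) gives $\operatorname{ind}M'-\operatorname{ind}M=\delta$. The two Schur complements of $\begin{pmatrix}M'&I\\I&M^{-1}\end{pmatrix}$ give

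$$
\operatorname{ind}M'+\operatorname{ind}(M^{-1}-M'^{-1})=\operatorname{ind}M+\operatorname{ind}(M'-M).
$$

By Eq. (10), $M^{-1}-M'^{-1}\succeq0$, and so $\sigma'_B\le\sigma_B$.

*Single edges.* For $B=\{o,j\}$, take $M=Q_H/Q_K=x_j-b$, where $b$ does not depend on $x_j$. Then Eq. (9) holds, and Eq. (10) is automatic unless $\delta=0$. In that case, apply the induction hypothesis to $(H,j)$, with both $x_j$ and $x'_j$ replaced by a generic number $a$. It gives $\mathbf 1[a<b']\le\mathbf 1[a<b]$. Hence $b'\le b$ and $M'\ge M$.

*Triangles.* For $B=\{o,j,l\}$, let $H_0$ be $H$ without the edge $jl$. That edge lies in no marked triangle of $H$, so $Q_H=Q_{H_0}-Q_K$. As a function of $x_j$ and $x_l$,

$$
Q_{H_0}/Q_K=(x_j-b_j)(x_l-b_l)-w
$$

with real coefficients. By Lemma 1(a) and Hurwitz's theorem, it has no zero with both variables in the upper half-plane. This forces $w\ge0$, since otherwise $x_j-b_j=x_l-b_l=i\sqrt{-w}$ would be such a zero. Write $w=\omega^2$, with the sign of $\omega$ to be chosen, and set

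$$
M=\begin{pmatrix}x_j-b_j&-y-i\omega\\-y+i\omega&x_l-b_l\end{pmatrix}.
$$

Its diagonal entries are $Q_{H-l}/Q_K$ and $Q_{H-j}/Q_K$, and its determinant is $Q_H/Q_K$. Inverting $M$ and applying Eq. (8) twice gives Eq. (9). Define $M'$ in the same way.

Put $\beta_j=b_j-b'_j$, $\beta_l=b_l-b'_l$ and $\epsilon=\omega'-\omega$, and define

$$
E=\begin{pmatrix}\beta_j+2&2y-i\epsilon\\2y+i\epsilon&\beta_l+2\end{pmatrix},\quad
E_j=\begin{pmatrix}\beta_j&\epsilon\\\epsilon&\beta_l+2\end{pmatrix},\quad
E_l=\begin{pmatrix}\beta_j+2&\epsilon\\\epsilon&\beta_l\end{pmatrix}.
$$

Admissibility gives $M'-M\succeq E$, so it suffices to prove $\operatorname{ind}E\le\delta$. Only $\delta=0$ and $\delta=1$ need an argument. We shall use

$$
\det E=\det E_j+2\beta_l.\tag{11}
$$

Apply the induction hypothesis to $(H_0,j)$, with $(x_j,x_l)$ replaced by generic $(a_j,a_l)$ and $(x'_j,x'_l)$ replaced by $(a_j,a_l+2)$. By Eq. (8),

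$$
\operatorname{ind}(P+E_j)\le\operatorname{ind}P+\delta\tag{12}
$$

for real symmetric $2\times2$ matrices $P$ with off-diagonal entry $\omega$ and generic diagonal. Each violation of Eq. (12) constructed below holds on an open set of diagonals, and is therefore a contradiction.

If $\delta=0$, choose $\omega,\omega'\ge0$. Suppose that $v^TE_jv<0$ for a real vector $v$, which we may take to have nonzero entries.

- If $v_1v_2<0$, choose the diagonal so that $Pv=0$. Then $P\succeq0$ and $v^T(P+E_j)v<0$. Adding a small positive multiple of $I$ to $P$ violates Eq. (12).
- If $v_1v_2>0$, choose it so that $(P+E_j)v=0$. Then $P+E_j\preceq0$ and $v^TPv>0$. Subtracting a small positive multiple of $I$ violates Eq. (12).

Thus $E_j\succeq0$, and by symmetry $E_l\succeq0$. In particular $\beta_j,\beta_l\ge0$, and Eq. (11) gives $E\succeq0$.

If $\delta=1$, choose $\omega\le0\le\omega'$, and suppose that $E$ is negative definite. Then $\beta_j,\beta_l<-2$, and Eq. (11) shows that $E_j$ is negative definite. Take $\theta\in[0,1]$ with $\omega'=\theta\epsilon$. The matrix $P=-(1-\theta)E_j$ has off-diagonal entry $\omega$, and $P+E_j=\theta E_j$. After a small shift by a multiple of $I$ when $\theta\in\{0,1\}$, we have $\operatorname{ind}P=0$ and $\operatorname{ind}(P+E_j)=2$. This violates Eq. (12). ∎

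Apply Lemma 3 with $\boldsymbol x'=\boldsymbol x+2\cdot\boldsymbol 1$, once for each sign of $y$. For every marked graph it gives

$$
|\lambda_i+\lambda_{N+1-i}|\le2.\tag{13}
$$

Next let $\mu_1\ge\dots\ge\mu_N$ be the roots of $Q_G(z\boldsymbol 1-2\cdot\boldsymbol 1_U;1)$, where $\boldsymbol 1_U$ is the indicator of $U$. Their sum is $2|U|$. Lemma 3 gives $\mu_i\ge-\lambda_{N+1-i}$. Also $\mu_i\ge\lambda_i$, because $n_G$ is nonincreasing in each $x_v$ by Eqs. (6) and (8). Comparing both spectra with this common majorant, as is done for matrices in [8], we get

$$
\sum_i|\lambda_i+\lambda_{N+1-i}|\le\sum_i\big[(\mu_i-\lambda_i)+(\mu_i+\lambda_{N+1-i})\big]=4|U|.
$$

Lemma 2 and Eq. (4) carry both estimates to the limit.

**Theorem 1.** *For unit weights and every $p_{st}$ with finite mean degree, $|\lambda_\rho(u)+\lambda_\rho(1-u)|\le2$ for almost every $u$. Moreover, $\mathcal A\le\min\{2,4\phi\}$.*

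### C. A lower bound from the global clustering coefficient

Let $G$ be a marked graph with at least one marked triangle and degrees at most $D$. For $T=\{v,j,l\}$, Lemma 1(b) gives

$$
\frac{Q_{G-T}}{Q_G}(z\boldsymbol 1;y)=g_{G,v}\,g_{G-v,j}\,g_{G-v-j,l}=\mathbb E\prod_{a=1}^3\frac1{z-X_a},\tag{14}
$$

with independent $X_a$ in $J=[-2D-1,2D+1]$ whose laws depend on $T$ and $y$.

For a polynomial $f$, write $\sum_if(\lambda_i(y))$ as the contour integral of $f\,\partial_zQ_G/(2\pi iQ_G)$ around $J$. Differentiate in $y$, integrate by parts, and use Eq. (7):

$$
\frac d{dy}\sum_if(\lambda_i(y))=2\sum_T\oint\frac{dz}{2\pi i}f'(z)\frac{Q_{G-T}}{Q_G}
=2\sum_T\mathbb E\,f'[X_1,X_2,X_3].\tag{15}
$$

The last bracket is the second divided difference of $f'$, which is nonnegative if $f'$ is convex on $J$. For such $f$, integrating over $y$ gives $\sum_if(\lambda_i)\ge\sum_if(-\lambda_i)$.

Bernstein approximation of $f'$ preserves convexity, so this inequality extends to $f(\lambda)=(\lambda-x)_+^2$. Therefore

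$$
\xi(x):=\frac1{2N}\sum_i\Big[(\lambda_i-x)_+^2-(-\lambda_i-x)_+^2\Big]\ge0\qquad\text{for all }x.\tag{16}
$$

The function $\xi$ plays the role of a higher-order spectral shift function [16]. It is even because $\sum_i\lambda_i=0$, and it is continuously differentiable with compact support. Almost everywhere, $\xi''(x)=\nu_G(x,\infty)-\nu_G(-\infty,-x)$. Hence

$$
\mathcal A(\nu_G)=\int|\xi''|,\qquad\int f'''\xi=\frac1N\sum_i\big[f(\lambda_i)-f(-\lambda_i)\big].\tag{17}
$$

To compute the moments of $\xi$, expand $\ln[z^{-N}Q_G(z\boldsymbol 1;1)]=-\sum_m z^{-m}\sum_i\lambda_i^m/m$ using Eq. (5). The coefficient of $z^{-3}$ is $-2$ times the number of marked triangles. The coefficient of $z^{-5}$ is $-2$ times the number of pairs consisting of an edge and a marked triangle that share a node. A triangle $\{v,j,l\}$ meets $k_v+k_j+k_l-3$ edges. Thus $\sum_i\lambda_i^3=2\sum_vt_v$ and $\sum_i\lambda_i^5=10\sum_vt_v(k_v-1)$. With $\langle\cdot\rangle_G$ denoting the average over nodes, Eq. (17) gives

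$$
M_0:=\int\xi=\tfrac23\langle t\rangle_G,\qquad M_2:=\int x^2\xi=\tfrac13\langle t(k-1)\rangle_G .\tag{18}
$$

Let $h=\max|\xi'|$. Since $\xi'$ is odd and compactly supported, $\int|\xi''|\ge4h$. Compare $\xi$ with the tent $\Lambda(x)=h(R-|x|)_+$ of the same mass, $hR^2=M_0$. The difference $\xi-\Lambda$ is nondecreasing on $[0,R]$, and by Eq. (16) it is nonnegative on $[R,\infty)$. So there is an $x_0$ such that $(x^2-x_0^2)(\xi-\Lambda)\ge0$ everywhere. Integrating,

$$
M_2\ge\int x^2\Lambda=\frac{M_0^2}{6h}.
$$

It follows that

$$
\mathcal A(\nu_G)\ge4h\ge\frac{2M_0^2}{3M_2}=\frac89\,\frac{\langle t\rangle_G^2}{\langle t(k-1)\rangle_G}.\tag{19}
$$

Along $G_N$ we have $\langle t\rangle_{G_N}\to\langle t\rangle$ and $\limsup\langle t(k-1)\rangle_{G_N}\le\langle t(k-1)\rangle$. Lemma 2, Eqs. (4) and (13), and the inequality $2t\le k$ now give the following.

**Theorem 2.** *For unit weights and every $p_{st}$ with finite mean degree and $\langle t\rangle>0$,*

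$$
\mathcal A\ge\frac89\,\frac{\langle t\rangle^2}{\langle t(k-1)\rangle}\ge\frac89\langle t\rangle C.\tag{20}
$$

### D. A lower bound from the local clustering coefficient

A few hubs can make the right-hand side of Eq. (20) arbitrarily small. To obtain a bound that survives them, we show that triangles at hubs cannot cancel the contribution of triangles at nodes of low degree. We use the phase of $Q_G$ on the imaginary axis, as Ning and Zeng did for one cycle [7], and control it by an induction in the style of Heilmann and Lieb [12].

Fix $\eta>0$ and put $a_{G,v}=1/[i\,g_{G,v}(i\eta)]$. The sector $S=\{\zeta:|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta/\eta\}$ is a convex cone, closed under conjugation and under inversion of its nonzero elements.

**Lemma 4.** *If $G$ is a cactus and $y\in[-1,1]$, then $a_{G,v}\in\eta+S$ and $|a_{G,v}|\le\eta+k_v/\eta$.*

*Proof.* We use induction on the number of nodes. For a neighbour $j$ of $v$, let $G_j$ be the component of $j$ after the edges of the motif containing $vj$ are removed. Put $a_j=a_{G_j,j}$. These components are disjoint, so Eq. (6) becomes the cavity recursion

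$$
a_{G,v}=\eta+\sum_{\text{single edges }vj}\frac1{a_j}+\sum_{T=\{v,j,l\}}\frac{a_j+a_l-2iy}{a_ja_l+1}.
$$

Each $1/a_j$ lies in $S$ and has modulus at most $1/\eta$.

Choose $\zeta$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=y$. A triangle term equals $\boldsymbol 1^TW^{-1}\boldsymbol 1$, where $W=\begin{pmatrix}a_j&i\zeta\\i\bar\zeta&a_l\end{pmatrix}$. For a unit vector $\psi$,

$$
\psi^*W\psi\in S+\eta+i[-1,1]\subset S,\qquad\operatorname{Re}\psi^*W\psi\ge\eta.
$$

Hence $\|W^{-1}\|\le1/\eta$, and the triangle term has modulus at most $2/\eta$. It also lies in $S$, since it is the conjugate of $\psi^*W\psi$ for $\psi=W^{-1}\boldsymbol 1$. Summing over the motifs proves both claims. ∎

Take an integer $L\ge2$ and set $\eta=2\sqrt L$. The half-angle of $S$ is then at most $\arctan(1/\sqrt8)<\pi/9$. Define

$$
I_T(y)=\operatorname{Im}\frac{Q_{G-T}}{Q_G}(i\eta\boldsymbol 1;y)=\operatorname{Re}\frac1{a_{G,v}\,a_{G-v,j}\,a_{G-v-j,l}}.
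$$

On a cactus, the last product has argument in $[-\pi/3,\pi/3]$. Lemma 4 therefore gives

$$
I_T\ge0\ \text{ for all }T,\qquad I_T\ge\frac12\Big(\frac4{5\eta}\Big)^3\ \text{ if the three nodes of }T\text{ have degree}\le L.\tag{21}
$$

For any marked graph, $\arg(i\eta-\lambda)=\pi/2+\arctan(\lambda/\eta)$ and Eq. (7) imply

$$
\frac d{dy}\sum_i\arctan\frac{\lambda_i(y)}\eta=-2\sum_TI_T(y).
$$

The function $\arctan(\lambda/\eta)$ has Lipschitz constant $1/\eta$. Integrating over $y$ gives

$$
\mathcal A(\nu_G)\ge\frac{2\eta}N\int_{-1}^1\sum_TI_T(y)\,dy.\tag{22}
$$

We now transfer Eq. (21) to the random network. Fix $D\ge L$, and let $G_N^D$ be $G_N$ with the nodes of degree greater than $D$ deleted. For fixed $r$, all but $o(N)$ of its marked triangles have a corner whose ball of radius $r+1$ is a cactus.

By Lemma 1(c), replacing the graph by that ball preserves the first $r$ moments of each $X_a$ in Eq. (14). These variables lie in a fixed interval. By polynomial approximation, $I_T$ thus changes by at most $\varepsilon_r$, where $\varepsilon_r\to0$ uniformly in $N$, $T$ and $y$. There are at most $DN$ triangles in all, and the exceptional ones satisfy $|I_T|\le\eta^{-3}$.

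Let

$$
q_L=\frac1{\langle t\rangle}\sum_{s+2t\le L}t\,p_{st}
$$

be the probability that a corner belongs to a node of degree at most $L$. By local convergence, at least $N\langle t\rangle q_L^3/3-o(N)$ triangles have three such corners. Letting $N\to\infty$ and then $r\to\infty$ in Eq. (22),

$$
\liminf_N\mathcal A(\nu_{G_N^D})\ge2\eta\Big(\frac4{5\eta}\Big)^3\frac{\langle t\rangle q_L^3}3=\frac{32}{375}\frac{\langle t\rangle q_L^3}L .
$$

This remains true if $D\to\infty$ sufficiently slowly with $N$. Then only $o(N)$ nodes are deleted, so $\nu_{G_N^D}\to\rho$ by interlacing. Equations (4) and (13) give $\mathcal A\ge\langle t\rangle q_L^3/(12L)$.

Finally, we average over $L\ge2$ with the weights $\pi_L=4/[(L-1)L(L+1)]$. They satisfy

$$
\sum_{L\ge k}\pi_L=\frac2{k(k-1)},\qquad\sum_{L\ge2}\pi_L=1,\qquad\sum_{L\ge2}L\pi_L=3.
$$

Thus $C_{\rm loc}/\langle t\rangle=\sum_L\pi_Lq_L$. By Jensen's inequality, $(C_{\rm loc}/\langle t\rangle)^3\le\sum_L\pi_Lq_L^3\le36\mathcal A/\langle t\rangle$.

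**Theorem 3.** *For unit weights and every $p_{st}$ with finite mean degree and $\langle t\rangle>0$,*

$$
\mathcal A\ge\sup_{L\ge2}\frac{\langle t\rangle q_L^3}{12L}\qquad\text{and}\qquad\mathcal A\ge\frac{C_{\rm loc}^3}{36\langle t\rangle^2}.\tag{23}
$$

*In particular, $\rho$ is not symmetric, even when its third moment does not exist.*

## IV. Results

### A. Regular clustered networks and sharpness of the bounds

Suppose that every node has $s=0$ and $t=d\ge3$. The spectral density is that of the Husimi graph [4],

$$
\rho_d(\lambda)=\frac{d\sqrt{8(d-1)-(\lambda-1)^2}}{2\pi(2d-\lambda)(\lambda+d)},\qquad|\lambda-1|\le\sqrt{8(d-1)}.\tag{24}
$$

Its two spectral edges sum to exactly 2. The constant in the quantile bound of Theorem 1 is therefore optimal.

Appendix B shows that $\mathcal A(\rho_d)\to\sqrt3/\pi$ as $d\to\infty$. Fix any $\langle t\rangle>0$ and concentrate the triangles on a few nodes:

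$$
p_{0d}=\langle t\rangle/d,\qquad p_{00}=1-\langle t\rangle/d .
$$

The triangle-degree variance is $\langle t\rangle(d-\langle t\rangle)$, and $C=1/(2d-1)$. The second expression in Eq. (3) gives $\mathcal A=\langle t\rangle\mathcal A(\rho_d)/d$. Consequently

$$
\frac{\mathcal A}{\langle t\rangle C}\longrightarrow\frac{2\sqrt3}\pi=1.102\ldots<\frac54\cdot\frac89 .\tag{25}
$$

At every fixed $\langle t\rangle$, the smallest possible asymmetry is thus linear in $C$ as $C\to0$, and Theorem 2 gives its coefficient within 25%.

The constant $8/9$ is optimal for the finite inequality (19), which covers the adjacency spectrum of every cactus containing a triangle. Take $m$ triangles sharing one node. The eigenvalues are $(1\pm\sqrt{8m+1})/2$, together with $1$ repeated $m-1$ times and $-1$ repeated $m$ times. Hence

$$
\mathcal A=\frac4{2m+1},\qquad\langle t\rangle=\frac{3m}{2m+1},\qquad C=\frac3{2m+1},
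$$

and $\mathcal A/(\langle t\rangle C)\to8/9$. A better constant for the Newman–Miller model would have to use the randomness of its wiring.

### B. Heterogeneous networks

Hölder's inequality gives $\phi^3\le\langle k\rangle^2\langle k^{-2}\mathbf 1[t\ge1]\rangle\le c^2C_{\rm loc}/2$. Together with Theorems 1 and 3 and $\langle t\rangle\le c/2$, this identifies exactly when the spectrum becomes symmetric.

**Corollary.** *For unit weights and any sequence of distributions $p_{st}$ with $\langle t\rangle>0$ and bounded mean degree,*

$$
\mathcal A\to0\iff C_{\rm loc}\to0\iff\phi\to0.\tag{26}
$$

Consider the family studied in [1], where $t$ is independent of $s$ and is negative binomial with variance $\langle t\rangle+\langle t\rangle^2/\alpha$. Here

$$
\langle t(k-1)\rangle=\langle t\rangle\Big(c+1+\frac{2\langle t\rangle}\alpha\Big),\qquad\phi=1-\Big(1+\frac{\langle t\rangle}\alpha\Big)^{-\alpha}.
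$$

For any distribution of $s$ with finite mean, Theorems 1 and 2 give

$$
\frac{8\langle t\rangle\alpha}{9\,[2\langle t\rangle+(c+1)\alpha]}\le\mathcal A\le4\alpha\ln\Big(1+\frac{\langle t\rangle}\alpha\Big).\tag{27}
$$

This proves that the asymmetry vanishes as $\alpha\to0$ at fixed means, as the numerical results of [1] suggest. The lower bound holds for every product distribution with the same means and triangle-degree variance. Among those distributions, the negative binomial is therefore optimal up to a factor $O(\ln(1/\alpha))$.

A diverging variance and a vanishing $C$ are not sufficient in general. Fix $\langle t\rangle$ and $0<a<\min\{1,\langle t\rangle\}$, and for large $d$ take

$$
p_{01}=a,\qquad p_{0d}=\frac{\langle t\rangle-a}d,\qquad p_{00}=1-p_{01}-p_{0d}.\tag{28}
$$

As $d\to\infty$, the variance diverges, $C\to0$ and $C_{\rm loc}\to a$.

Deleting the hubs changes the cumulative spectral distribution by $O(1/d)$. What remains consists of isolated nodes, isolated edges and isolated triangles, and the triangles cover a fraction $a(a/\langle t\rangle)^2$ of the nodes. The first two kinds of component have symmetric spectra. A triangle has spectrum $(2,-1,-1)$ and asymmetry $4/3$. By Theorem 1 and Eqs. (3) and (4),

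$$
\mathcal A\longrightarrow\frac43\,\frac{a^3}{\langle t\rangle^2}.\tag{29}
$$

Taking $a$ small shows that the exponent 3 of $C_{\rm loc}$ in Theorem 3 cannot be lowered. The constant $1/36$ cannot be raised above $4/3$. Taking $\langle t\rangle=1$ and $a$ close to 1 gives networks with arbitrarily small $C$ whose asymmetry is arbitrarily close to that of disjoint triangles, for which $C=1$.

## V. Discussion

For Newman–Miller networks with unit weights and fixed mean numbers of edges and triangles, a vanishing global clustering coefficient is necessary for the spectrum to become symmetric. The asymmetry can decay linearly in $C$, but no faster. The condition is not sufficient, because a vanishing fraction of hubs can dominate $C$ while leaving many triangles among nodes of low degree. The explanation proposed in [1] becomes an equivalence once $C$ is replaced by $C_{\rm loc}$.

Three quantitative gaps remain. The best constant in $\mathcal A\ge\text{const}\cdot\langle t\rangle C$ for this model lies between $8/9$ and $2\sqrt3/\pi$. The best constant in the bound by $C_{\rm loc}^3/\langle t\rangle^2$ lies between $1/36$ and $4/3$. We also do not know whether the logarithm in Eq. (27) is needed. The proofs use unit weights and the fact that every motif is an edge or a triangle, and we make no claim for larger motifs.

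## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1(a).* Call a polynomial stable if it has no zero with all variables in the upper half-plane. For one motif or one isolated node, $Q=\det(\operatorname{diag}\boldsymbol x-Y)$ with $Y$ Hermitian. For a triangle, take zero diagonal and off-diagonal entries of modulus one with $\operatorname{Re}(Y_{12}Y_{23}Y_{31})=y$. Thus $Q$ is stable for a disjoint union of motifs and isolated nodes.

The graph $G$ is obtained from such a union by identifying copies $u,v$ of the same node, one pair at a time. An identification replaces

$$
\alpha x_ux_v+\beta x_u+\gamma x_v+\delta\qquad\text{by}\qquad\alpha x+\beta+\gamma .
$$

The coefficient $\alpha$ is a nonzero polynomial in the other variables. It is the limit of $Q/(iR)^2$ at $x_u=x_v=iR$ as $R\to\infty$, so it is stable by Hurwitz's theorem. Fix the other variables in the upper half-plane. Both roots of $\alpha z^2+(\beta+\gamma)z+\delta$ lie in the closed lower half-plane. So does their sum $-(\beta+\gamma)/\alpha$, which is the root of the new polynomial. Stability is therefore preserved.

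*Lemma 1(b).* Stability and real coefficients imply real roots. By Eq. (6), $Q_G/Q_{G-v}=x_v-\Sigma$ with $\Sigma$ independent of $x_v$. Stability gives $\operatorname{Im}\Sigma\le0$ when the other variables lie in the upper half-plane. Hence $(Q_{G-v}/Q_G)(\boldsymbol x+z\boldsymbol 1)$ is a real rational function of $z$ that maps the upper half-plane to the lower one and behaves as $1/z$ at infinity. Such a function has simple real poles with positive residues summing to one. This gives both interlacing and the representation of $g_{G,v}$.

*Lemma 1(c).* Equation (6) reads

$$
\frac1{g_{G,v}}=z-\sum_{j\sim v}g_{G-v,j}-2y\sum_{T=\{v,j,l\}}g_{G-v,j}\,g_{G-v-j,l}.\tag{A1}
$$

For $|z|\ge2D+1$, induction on the number of nodes gives $Q_G\ne0$ and $|g_{G,v}|\le1$. This proves the bounds on the roots and on $X$. Expanding Eq. (A1) in $1/z$ expresses the $m$th moment at $v$ through moments of order at most $m-2$ at its neighbours, in subgraphs obtained by deleting $v$ and possibly one neighbour. Locality follows by induction on $m$. ∎

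*Lemma 2.* Delete the nodes of degree greater than $D$. By interlacing, this changes the cumulative distributions of both the roots and the adjacency eigenvalues by at most the fraction of deleted nodes. That fraction tends to zero as $N\to\infty$ and then $D\to\infty$.

Since $\partial_{x_v}Q_G=Q_{G-v}$, the Stieltjes transform of the root distribution is the average of $g_{G,v}$ over $v$. If the ball of radius $m$ around $v$ is a cactus, Lemma 1(c) and Cramer's rule show that the $m$th moment at $v$, for $y=1$, equals $(\boldsymbol A^m)_{vv}$. This holds for all but $o(N)$ nodes of $G_N^D$.

For fixed $D$, the root and eigenvalue distributions of $G_N^D$ therefore have the same limiting moments, which exist by local convergence. Both are supported in a fixed interval, so they have the same weak limit. Letting $D\to\infty$ shows that both untruncated sequences converge to the same measure $\rho$. ∎

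## Appendix B: Asymmetry of Husimi graphs of large degree

Put $R=\sqrt{2(d-1)}$ and $\rho_{\rm w}(x)=\sqrt{(4-x^2)_+}/(2\pi)$. By Eq. (24), the variable $(\lambda-1)/R$ has density

$$
\rho_{\rm w}(x)\big[1-x/R+O(R^{-2})\big],
$$

uniformly in $x$. Since $\int_x^\infty u\rho_{\rm w}(u)\,du=(4-x^2)\rho_{\rm w}(x)/3$ and $\rho_{\rm w}$ is uniformly continuous,

$$
\rho_d(Rx,\infty)=\int_x^\infty\rho_{\rm w}+\frac{(x^2-1)\rho_{\rm w}(x)}{3R}+o(R^{-1}),
$$

again uniformly. Insert this in the second expression of Eq. (3). The integrand vanishes for $|x|>3$, and the leading terms cancel. With $x=2\cos\vartheta$,

$$
\lim_{d\to\infty}\mathcal A(\rho_d)=\frac23\int|x^2-1|\,\rho_{\rm w}(x)\,dx
=\frac4{3\pi}\int_0^\pi|\sin3\vartheta|\sin\vartheta\,d\vartheta=\frac{\sqrt3}\pi .
$$

## References

[1] T. M. Pham, T. Peron and F. L. Metz, Effects of clustering heterogeneity on the spectral density of sparse networks, arXiv:2404.08152 (2024).

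[2] M. E. J. Newman, Random graphs with clustering, Phys. Rev. Lett. **103**, 058701 (2009).

[3] J. C. Miller, Percolation and epidemics in random clustered networks, Phys. Rev. E **80**, 020901 (2009).

[4] F. L. Metz, I. Neri and D. Bollé, Spectra of sparse regular graphs with loops, Phys. Rev. E **84**, 055101 (2011).

[5] T. Peron, P. Ji, J. Kurths and F. A. Rodrigues, Spectra of random networks in the weak clustering regime, arXiv:1310.3389.

[6] M. E. J. Newman, Spectra of networks containing short loops, arXiv:1902.04595 (2019).

[7] B. Ning and J. Zeng, A proof of a conjecture on positive and negative square energies of unicyclic graphs, arXiv:2605.24668 (2026).

[8] R. O. Braga, J. C. Moraes and M. C. Santos, Spectral asymmetry and odd cycles in integral graphs, arXiv:2610.22773 (2026).

[9] D. J. Watts and S. H. Strogatz, Collective dynamics of "small-world" networks, Nature **393**, 440 (1998).

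[10] S. Mohanty and R. O'Donnell, X-Ramanujan graphs, arXiv:1904.03500 (2019).

[11] I. Gutman and O. E. Polansky, Cyclic conjugation and the Hückel molecular orbital model, Theor. Chim. Acta **60**, 203 (1981).

[12] O. J. Heilmann and E. H. Lieb, Theory of monomer-dimer systems, Commun. Math. Phys. **25**, 190 (1972).

[13] M. Abért, P. Csikvári, P. E. Frenkel and G. Kun, Matchings in Benjamini–Schramm convergent graph sequences, Trans. Amer. Math. Soc. **368**, 4197 (2016).

[14] C. Bordenave and M. Lelarge, Resolvent of large random graphs, Random Struct. Algorithms **37**, 332 (2010).

[15] H. Sachs, Beziehungen zwischen den in einem Graphen enthaltenen Kreisen und seinem charakteristischen Polynom, Publ. Math. Debrecen **11**, 119 (1964).

[16] D. Potapov, A. Skripka and F. Sukochev, Spectral shift function of higher order, Invent. Math. **193**, 501 (2013).
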